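# A Sharp Uniqueness Condition for a Class of Nonmonotone Quasivariational Inequalities with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic quasivariational inequalities with a moving set $S+Nx$, where $S$ is any nonempty closed convex set. The mean mapping may be nonlinear, is strongly monotone relative to $I-N$ with modulus $\beta/2$, and has a nonzero solution. The noise is a matrix with independent centered Gaussian entries of variance $\sigma^2$. Let $w$ be the Gaussian width associated with the feasible set. In a high-dimensional regime, we prove two results that hold with high probability. If $2\sigma w<\beta$ with a fixed margin, then a solution exists, and polylogarithmically many monotone subproblems give an approximate one. If $\sigma(w+\|I-N\|_F)<\beta$ with a fixed margin, then the solution is unique in a ball of doubly exponential radius, and the regularized gap function bounds its distance from any prescribed feasible point, up to an exponentially small error. Both conditions allow nonmonotone realizations. The second is sharp in the worst case over $S$: just beyond it, there are affine problems with at least two solutions.

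## 1. Introduction

Quasivariational inequalities describe equilibria in which the constraints depend on the state. Let $S\subseteq\mathbb R^n$ be a nonempty closed convex set, let $N$ be an $n\times n$ matrix, and put $S(x)=S+Nx$. For a realization $\omega$, the stochastic quasivariational inequality problem (SQVIP) asks for $x\in S(x)$ such that

$$\langle F(x,\omega),y-x\rangle\ge0,\qquad\forall y\in S(x).\tag{1.1}$$

With $B=I-N$, its feasible set is $X=\{x:Bx\in S\}$.

The expected residual minimization (ERM) method of Chen and Fukushima [2] selects a point whose residual is small on average. Error bounds then relate this point to the solutions of the realized problems [3]. Extending [4], Ma and Huang [1] proved that the regularized gap function for $F(x)=Mx+q$ is strongly convex when $M^TB+B^TM$ is positive definite and the regularization parameter is small. Their convex ERM model imposes this condition on almost every realization. Known uniqueness results and algorithms use related monotonicity or smallness assumptions [5–7].

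We ask how much noise (1.1) tolerates when only the mean satisfies the condition of [1]. We consider

$$F(x,\omega)=\bar F(x)-\sigma W(\omega)x,\tag{1.2}$$

where $\sigma>0$, the entries of $W$ are independent standard normal variables, and $\bar F$ is continuous with

$$\langle\bar F(x)-\bar F(y),B(x-y)\rangle\ge\frac\beta2\|x-y\|^2,\qquad\forall x,y\in\mathbb R^n,\tag{1.3}$$

for some $\beta>0$. For affine $\bar F$, the best $\beta$ is the eigenvalue $\beta_{\min}$ of [1]. We assume that the solution $\bar x$ of the mean problem is nonzero. Let $K$ be the closed cone generated by $X$, let $g$ be a standard Gaussian vector, and define

$$w=\mathbb E\max_{y\in K,\ \|y\|\le1}\langle g,By\rangle,\qquad p=\min\Big\{n,\frac{\beta^2}{4\sigma^2\|B\|^2}\Big\}.\tag{1.4}$$

Fix $\rho<1$, and suppose that $p$ exceeds a large multiple of $\ln n$. Our conclusions hold with probability $1-e^{-cp}$. Under the condition

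$$2\sigma w\le\rho\beta,\tag{1.5}$$

problem (1.1) has a solution of norm $O(\|\bar x\|)$. If $\delta\le1/n$ and $p$ exceeds a large multiple of $\ln^3(1/\delta)$, then $O(\ln^2(1/\delta))$ monotone subproblems give a point with relative residual $\delta$.

Our main result concerns the stronger condition

$$\sigma\big(w+\|I-N\|_F\big)\le\rho\beta.\tag{1.6}$$

Under (1.6), the solution is unique in the ball of radius $\exp(e^{cp})\|\bar x\|$. A simple iteration approaches it linearly down to an exponentially small error, and the error bound needed by ERM holds up to such an error. We also show by affine examples that no $\rho>1$ can be allowed in (1.6). These examples exist for every asymptotic ratio $w/\|B\|_F\in(0,1)$.

The closest earlier results known to us concern $N=0$, $S=\mathbb R^n_+$, $\bar F(x)=x+q$ and $\sigma=s/\sqrt n$. There, uniqueness is proved in the positive definite range $s<1/\sqrt2$ [8, 9], while methods from physics predict the threshold $\sqrt2$ for the corresponding Lotka–Volterra model [10, 11]. Condition (1.6) passes the positive definite range for every convex set and every strongly monotone mean (Remark 5.3). For random convex programs, thresholds given by Gaussian widths are well known [12].

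We count solutions by a Kac–Rice formula, as is done for special models in [11, 13]. The new step is Lemma 3.1. It combines monotonicity with an inequality for the Wills functional [14, 15] to bound the Kac–Rice determinant without any coordinate structure. We also use Gaussian conditioning [16] and the idea of running an iteration in a model with a planted solution, as in [17].

Section 2 collects the tools, and Section 3 proves the counting estimates. Section 4 treats existence and computation, and Section 5 treats uniqueness. Section 6 proves sharpness.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\varphi$ for the density of $g$. A Gaussian matrix always has independent standard normal entries. For $\alpha>0$ and a symmetric positive definite $G$, the regularized gap function and the ERM objective are

$$f_\alpha(x,\omega)=\max_{y\in S(x)}\Big\{\langle F(x,\omega),x-y\rangle-\frac\alpha2\|y-x\|_G^2\Big\},\qquad\Theta(x)=\mathbb Ef_\alpha(x,\omega),$$

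where $\|z\|_G^2=\langle z,Gz\rangle$. Let $\mu_{\max}$ be the largest eigenvalue of $B^TGB$.

**Standing assumptions.** We assume (1.2), (1.3), $\bar x\ne0$, $n\ge2$ and $p\ge C\ln n$. Positive constants $c,C$ depend only on $\rho$ and may change from line to line. The constant in $p\ge C\ln n$ is taken large. Thus $p$ and $n$ are large, and fixed powers of $n$ can be absorbed into $e^{-cp}$.

We may assume $\rho\ge1/2$. Fix $\varepsilon=\varepsilon(\rho)>0$ so small that

$$\tau:=\sqrt{\rho+5\varepsilon}+\varepsilon\quad\text{satisfies}\quad\theta:=\tau+6\sqrt\varepsilon<1.\tag{2.1}$$

By (1.3), $B$ is invertible. Put

$$A(x)=\frac2\beta B^T\bar F(x),\qquad L=\frac{2\sigma}\beta B^T,$$

$$h(u)=\max_{y\in K,\ \|y\|\le1}\langle Lu,y\rangle,\qquad H(u)=\frac{h(u)+\|Lu\|}2.$$

Then $A$ is strongly monotone with modulus one, and $\|L\|\le p^{-1/2}$. Condition (1.5) says that $\mathbb Eh(g)\le\rho$. Condition (1.6) gives $\mathbb EH(g)\le\rho$ and $\|L\|_F\le2$. It also implies (1.5), since $w\le\|B\|_F$.

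For a nonempty closed convex set $Y\subseteq X$, let $\Phi_Y(u)$ be the unique $x\in Y$ with

$$\langle A(x)-Lu,y-x\rangle\ge0,\qquad\forall y\in Y\tag{2.2}$$

(see [18, Theorem 2.3.3]). Write $\Phi=\Phi_X$, so that $\bar x=\Phi(0)$. For affine $\bar F$, evaluating $\Phi$ amounts to minimizing a strongly convex gap function [1, Theorem 3.4]. If $Y=X\cap\{\|x\|\le\Lambda\}$ and one of $\Phi_Y(u),\Phi(u)$ has norm less than $\Lambda$, then the two coincide.

**Lemma 2.1.** *A point $x$ solves (1.1) if and only if $x=\Phi(Wx)$. Moreover, $\Phi$ and every $\Phi_Y$ satisfy*

$$\|\Phi(u)-\Phi(u')\|^2\le\langle L(u-u'),\Phi(u)-\Phi(u')\rangle,\tag{2.3}$$

$$\|\Phi(u)\|-\|\Phi(u')\|\le H(u-u').\tag{2.4}$$

*In particular, $\|\Phi(u)-\Phi(u')\|\le\|L(u-u')\|$.*

*Proof.* The first statement follows from $S(x)-x=B(X-x)$. Adding the inequalities (2.2) for $u$ and $u'$ gives (2.3).

Put $z=\Phi(u)-\Phi(u')$ and $v=L(u-u')$. Then (2.3) reads $\|z-v/2\|\le\|v\|/2$. We may assume $\Phi(u)\ne0$, since $H\ge0$. With $\nu=\Phi(u)/\|\Phi(u)\|\in K$, the left side of (2.4) is at most

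$$\langle\nu,z\rangle\le\tfrac12\big(\langle\nu,v\rangle+\|v\|\big)\le H(u-u').\qquad\square$$

We use the following known facts. See [19, 20] for (i) and (ii), and [14, 15] for (iii).

**Lemma 2.2.**

(i) *If $f$ is $R$-Lipschitz, then $P\{f(g)\ge\mathbb Ef(g)+t\}\le e^{-t^2/(2R^2)}$ for $t\ge0$, and $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$.*

(ii) *If $f$ is the support function of a compact subset of $\{\|y\|\le R\}$ and $\Gamma$ is an $n\times k$ Gaussian matrix, then $\mathbb E\max_{\|a\|=1}f(\Gamma a)\le\mathbb Ef(g)+R\sqrt k$.*

(iii) *For every nonempty compact convex set $T$,*

$$\mathbb E\exp\max_{y\in T}\Big(\langle y,g\rangle-\frac12\|y\|^2\Big)\le\exp\Big(\mathbb E\max_{y\in T}\langle y,g\rangle\Big).$$

In particular, $\|W\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$.

**Lemma 2.3.** *Let $W$ be a Gaussian matrix with at least $J$ columns. Suppose that each of the queries $y^1,\dots,y^J$ is a measurable function of the earlier products $Wy^i$. Then the queries lie in the span of random orthonormal vectors $\nu_1,\dots,\nu_J$ such that $(W\nu_1,\dots,W\nu_J)$ is a Gaussian matrix.*

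*Proof.* Apply the Gram–Schmidt process, choosing a new direction by a fixed rule whenever a query is already in the span. Given the first $j-1$ products, the restriction of $W$ to the orthogonal complement of $\nu_1,\dots,\nu_{j-1}$ is still standard Gaussian. Hence $W\nu_j$ is standard Gaussian and independent of those products. $\square$

## 3. Properties of the Mapping $\Phi$

In this section we assume (1.5), and $\Phi$ may stand for any $\Phi_Y$. Its Jacobian $D(u)$ exists almost everywhere. By (2.3),

$$D^TD\preceq\tfrac12(L^TD+D^TL).\tag{3.1}$$

**Lemma 3.1.** *For all $r,\gamma,t>0$, with $D=D(rg)$,*

$$\mathbb E\big[\mathbf 1_{\{\|\Phi(rg)\|\le\gamma r\}}\det(I+tD^TD)\big]\le e^{t\gamma\rho}.\tag{3.2}$$

*If $W$ is independent of $g$, then*

$$\mathbb E\big[\mathbf 1_{\{\|\Phi(rg)\|\le r\}}\det(I-WD)^2\big]\le\frac1{1-\rho}.\tag{3.3}$$

*Proof.* The mapping $Z(g)=(t/r)L^T\Phi(rg)$ is Lipschitz and monotone. Hence $g\mapsto g'=g+Z(g)$ is injective. Adding a skew-symmetric matrix to a positive definite one does not decrease the determinant. By (3.1), the Jacobian determinant of this map therefore satisfies

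$$\det(I+tL^TD)\ge\det(I+tD^TD).$$

When $\|\Phi(rg)\|\le\gamma r$, the vector $Z(g)$ lies in $T=t\gamma L^T(K\cap\{\|y\|\le1\})$. In that case

$$\varphi(g)=\varphi(g'-Z(g))\le\varphi(g')\exp\max_{y\in T}\Big(\langle y,g'\rangle-\frac12\|y\|^2\Big).$$

The change of variables $g\mapsto g'$ and Lemma 2.2(iii) give (3.2).

Now fix $D$, with singular values $s_i$. By rotation invariance, $\det(I-WD)$ has the law of

$$\sum_{\mathcal I\subseteq\{1,\dots,n\}}(-1)^{|\mathcal I|}\det W_{\mathcal I\mathcal I}\prod_{i\in\mathcal I}s_i.$$

Distinct principal minors are orthogonal, as one sees by changing the sign of a row. A minor of order $k$ has second moment $k!$. Thus

$$\mathbb E_W\det(I-WD)^2=\sum_{\mathcal I}|\mathcal I|!\prod_{i\in\mathcal I}s_i^2=\int_0^\infty e^{-t}\det(I+tD^TD)\,dt.$$

Integrating (3.2) with $\gamma=1$ gives (3.3). $\square$

We next define the *planted model* at radius $r>0$. Put $x=\Phi(rg)$ and

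$$I_r=(e^{-1/n}r,r],\qquad U_r=\{\|x\|\in I_r\}.$$

On the event $U_r$, set

$$\nu=\frac x{\|x\|},\qquad\lambda=\frac r{\|x\|}\in[1,e^{1/n}),\qquad W_r=\lambda g\nu^T+W'(I-\nu\nu^T),\tag{3.4}$$

where $W'$ is an independent Gaussian matrix. Then $W_rx=rg$, so $x=\Phi(W_rx)$.

Fixed points $x=\Phi(Wx)$ correspond bijectively, through $u=Wx$, to roots of $u=W\Phi(u)$. The next lemma transfers very likely properties of the planted root to all actual roots.

**Lemma 3.2.** *Almost surely, $\Phi$ is differentiable at every root $u$ with $\Phi(u)\neq0$. For every Borel set $\mathcal B$ and every $r>0$,*

$$\mathbb E\,\#\{u:u=W\Phi(u),\ \|\Phi(u)\|\in I_r,\ (u,W)\in\mathcal B\}\le C\sqrt n\;P\{U_r,\ (rg,W_r)\in\mathcal B\}^{1/4}.$$

*Proof.* Partition $\{\Phi\ne0\}$ into Borel sets $O_i$ on which the coordinate $\Phi_i$ is nonzero. Fix all columns $W_j$ of $W$ except $W_i$. On $O_i$, the root equation is $W_i=\Xi(u)$, where

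$$\Xi(u)=\frac{u-\sum_{j\ne i}\Phi_j(u)W_j}{\Phi_i(u)}.$$

This mapping is locally Lipschitz on $\{\Phi_i\neq0\}$. It maps null sets to null sets, which proves the first assertion.

The Jacobian of $\Xi$ is $(I-WD)/\Phi_i$, evaluated with $W_i=\Xi(u)$. Also, $|\Phi_i|^{-n}\varphi(\Xi(u))$ is the conditional density of $W\Phi(u)$ at $u$, given the other columns. Apply the area formula, average over those columns, and sum over $i$. The expected number in the lemma equals

$$\int_{\|\Phi(u)\|\in I_r}\|x\|^{-n}\varphi\Big(\frac u{\|x\|}\Big)\,\mathbb E\big[|\det(I-WD(u))|\mathbf 1_{\mathcal B}\ \big|\ Wx=u\big]\,du,$$

where $x=\Phi(u)$. The density in this integral is at most $e\,r^{-n}\varphi(u/r)$. For $u=rg$, the conditional law of $W$ is that of $W_r$. The integral is therefore at most

$$e\,\mathbb E\big[\mathbf 1_{U_r}\mathbf 1_{\mathcal B}|\det(I-W_rD)|\big].\tag{3.5}$$

For fixed $g$ and $W'$, the function

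$$\ell(\zeta)=\det\big(I-[\zeta\nu^T+W'(I-\nu\nu^T)]D\big)$$

is affine. Hence $\ell(\zeta)^2\le(1+\|\zeta\|^2)\,\mathbb E_{g'}\ell(g')^2$, where $g'$ is an independent standard Gaussian vector. Since $\lambda\le2$, (3.3) gives

$$\mathbb E\Big[\mathbf 1_{U_r}\frac{\det(I-W_rD)^2}{1+4\|g\|^2}\Big]\le\frac1{1-\rho}.$$

Apply the Cauchy–Schwarz inequality twice in (3.5), and use $\mathbb E(1+4\|g\|^2)^2\le Cn^2$. $\square$

Define $\psi(r)=\mathbb E\|\Phi(rg)\|$. Lemma 2.2(i) gives

$$P\big\{\big|\|\Phi(rg)\|-\psi(r)\big|\ge tr\big\}\le2e^{-t^2p/2}.\tag{3.6}$$

**Lemma 3.3.** *Suppose that $\psi(r)\le(1+\varepsilon)r$. Let $\Gamma$ be a Gaussian matrix with $n$ rows, and let $a,a'$ be fixed vectors of norm $r$. With probability at least $1-e^{-cp}$,*

$$\|\Phi(\Gamma a)-\Phi(\Gamma a')\|\le\Big(\tau-\frac\varepsilon2\Big)\|a-a'\|,\qquad\big|\|\Phi(\Gamma a)\|-\|\Phi(\Gamma a')\|\big|\le\frac\varepsilon2\|a-a'\|.$$

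*Proof.* The eigenvalues of $D^TD$ are at most $1/p$, so

$$\ln\det(I+\varepsilon pD^TD)\ge(1-\varepsilon/2)\varepsilon p\|D\|_F^2.$$

Use Markov's inequality in (3.2) with $t=\varepsilon p$ and $\gamma=1+2\varepsilon$. Together with (3.6), this gives

$$P\{\|D(rg)\|_F^2>\rho+4\varepsilon\}\le3e^{-\varepsilon^2p/2}.\tag{3.7}$$

Let $d=\|a-a'\|>0$. The vectors $z=\Gamma(a+a')/2$ and $g'=\Gamma(a-a')/d$ are independent, because $a+a'\perp a-a'$. We have $\Gamma a=z+dg'/2$ and $\Gamma a'=z-dg'/2$. Given $z$, both

$$\Phi(\Gamma a)-\Phi(\Gamma a')\quad\text{and}\quad\|\Phi(\Gamma a)\|-\|\Phi(\Gamma a')\|$$

are odd, $dp^{-1/2}$-Lipschitz functions of $g'$. Concentration gives the second inequality.

The variance bound in Lemma 2.2(i), applied to each coordinate, gives

$$\mathbb E\big[\|\Phi(\Gamma a)-\Phi(\Gamma a')\|^2\mid z\big]\le d^2\,\mathbb E\big[\|D(\Gamma a)\|_F^2\mid z\big].$$

Here $\Gamma a$ has the law of $rg$, and $\|D\|_F^2\le n$. By (3.7) and Markov's inequality, the last conditional expectation exceeds $\rho+5\varepsilon$ with probability at most $3n\varepsilon^{-1}e^{-\varepsilon^2p/2}$. Concentration in $g'$ now gives the first inequality. $\square$

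## 4. Existence and Computation of Solutions

In the proofs of Sections 4 and 5 we rescale $x$ so that $\|\bar x\|=1$. This leaves $\beta$, $w$ and $p$ unchanged.

**Theorem 4.1.** *Suppose that the standing assumptions and (1.5) hold, and put $\Lambda=\exp(e^{cp})$. There is $C_0=C_0(\rho)$ such that, with probability at least $1-e^{-cp}$, problem (1.1) has a solution with $\|x\|\le C_0\|\bar x\|$ and no solution with $C_0\|\bar x\|<\|x\|\le\Lambda\|\bar x\|$.*

*Proof.* Let $Y=X\cap\{\|x\|\le\Lambda\}$, and let $x$ be $\Phi(u)$ or $\Phi_Y(u)$. Inequality (2.3) with $u'=0$ gives

$$\|x\|^2\le(2+h(u))\|x\|+|\langle Lu,\bar x\rangle|.$$

Hence $\|x\|\le2+h(u)+|\langle Lu,\bar x\rangle|^{1/2}$. For both mappings and a suitable $C_0$, it follows that

$$\psi(r)\le2+\rho r+\sqrt r\le(1-\varepsilon)r,\qquad r\ge C_0.\tag{4.1}$$

By (3.6), $P(U_r)\le e^{-c'p}$ for these $r$, with $c'=c'(\rho)>0$.

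Cover $(C_0,\Lambda]$ by at most $n\ln\Lambda+1$ intervals $I_r$, and take $c$ small compared with $c'$. Lemma 3.2 shows that, with probability at least $1-e^{-cp}$, every fixed point of $x\mapsto\Phi_Y(Wx)$ has norm at most $C_0$. Brouwer's theorem provides such a fixed point, and it solves (1.1) because $C_0<\Lambda$. Finally, every solution of (1.1) in $Y$ is a fixed point of this mapping. $\square$

Solutions need not be unique under (1.5), as Section 6 shows. They can still be approximated by a bisection on the norm.

**Theorem 4.2.** *Suppose that the standing assumptions and (1.5) hold. Let $0<\delta\le1/n$ and $p\ge C\ln^3(1/\delta)$. There is an algorithm using at most $C\ln^2(1/\delta)$ products with $W$ and evaluations of $\Phi$ that, with probability at least $1-e^{-cp}$, returns $y$ and $x=\Phi(Wy)\in X$ such that*

$$\|x-y\|\le\delta\|\bar x\|,\qquad f_\alpha(x,\omega)\le\frac{9\sigma^2n\,\delta^2\|\bar x\|^2}{2\alpha\lambda_{\min}(G)}.$$

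*Proof.* Let $k=\lceil C_1\ln(1/\delta)\rceil$ and $\eta=\theta^k$. We take $C_1$ so large that $Cn^2\eta\le\delta$ for the constants $C$ below. Put $r_0=1/(4\sqrt n)$.

For $r\in[r_0,C_0]$, define a mapping of the sphere of radius $r$ by

$$T_r(y)=\frac{r\,\Phi(Wy)}{\|\Phi(Wy)\|},$$

with $T_r(y)=y$ if $\Phi(Wy)=0$. Let $y_r$ be the result of $k$ iterations from $(r,0,\dots,0)$. Call $r$ *low* if $\|\Phi(Wy_r)\|\ge r$, and *high* otherwise. The algorithm performs $k$ bisections of $[r_0,C_0]$, replacing the left endpoint by a low midpoint and the right endpoint by a high one. It returns $y_r$ for the final left endpoint $r$.

There are $J=O(k^2)$ queries, counting those for the two initial endpoints. We claim that, with probability at least $1-e^{-cp}$, we have $\|W\|\le3\sqrt n$ and the following holds. For all $y,y'$ in the span of the queries with $\|y\|=\|y'\|=s\in[r_0,C_0]$,

$$\big|\|\Phi(Wy)\|-\psi(s)\big|\le\varepsilon s/4,\tag{4.2}$$

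$$\|\Phi(Wy)-\Phi(Wy')\|\le\tau\|y-y'\|+C\sqrt n\,\eta\quad\text{if }\psi(s)\le(1+\varepsilon)s.\tag{4.3}$$

By Lemma 2.3, it suffices to prove these bounds for an $n\times J$ Gaussian matrix $\Gamma$. Apply (3.6) and Lemma 3.3 on $\eta$-nets of the sets of admissible points and pairs. The nets have size at most $(C/\eta)^{2J}=e^{O(k^3)}$, so the assumption on $p$ permits a union bound. The bounds extend from the nets because $a\mapsto\Phi(\Gamma a)$ and $\psi$ are $3\sqrt n$-Lipschitz.

On this event $r_0$ is low, since $\|\Phi(Wy)\|\ge1-3\sqrt n\,r_0\ge r_0$ for $\|y\|=r_0$. By (4.1) and (4.2), $C_0$ is high. Thus the bisection ends with a low $r$ and a high $r'$ satisfying $0<r'-r\le C_02^{-k}\le C_0\eta$.

By (4.2) and the Lipschitz continuity of $\psi$, we have $|\psi(s)-s|\le\varepsilon s/2$ for $s=r,r'$. At these two radii, (4.3) applies and $\|\Phi(Wy)\|\ge(1-\varepsilon)s$. The normalization in $T_s$ is $(1-\varepsilon)^{-1}$-Lipschitz on such vectors. Therefore, for $y,y'$ of norm $s$ in the span,

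$$\|T_s(y)-T_s(y')\|\le\theta\|y-y'\|+C\sqrt n\,\eta,\qquad s=r,r'.\tag{4.4}$$

It follows that $\|T_s(y_s)-y_s\|\le C\sqrt n\,\eta$. By Lipschitz continuity, $\tilde y=(r/r')y_{r'}$ also satisfies $\|T_r(\tilde y)-\tilde y\|\le C\sqrt n\,\eta$. Applying (4.4) to $y_r$ and $\tilde y$ gives $\|y_r-y_{r'}\|\le C\sqrt n\,\eta$. Consequently,

$$0\le\|\Phi(Wy_r)\|-r\le\|\Phi(Wy_r)\|-\|\Phi(Wy_{r'})\|+r'-r\le Cn\eta.$$

Hence $y=y_r$ satisfies $\|\Phi(Wy)-y\|\le Cn\eta\le\delta$.

By (2.2), $\langle F(x,\omega)+\sigma W(x-y),z\rangle\ge0$ for all $z\in S(x)-x$. Thus $f_\alpha(x,\omega)\le\|\sigma W(x-y)\|^2/(2\alpha\lambda_{\min}(G))$, which gives the second bound. $\square$

## 5. Uniqueness of Solutions and Convergence of Iterates

Lemma 3.3 gives contraction between points of equal norm. Condition (1.6) supplies, through (2.4), the missing contraction of the norm itself.

**Lemma 5.1.** *Suppose that (1.6) holds and $\psi(r)\le(1+\varepsilon)r$. Let $J=\lfloor c_1p\rfloor$, with $c_1=c_1(\rho)>0$ small. Let $\Gamma$ be an $n\times(J+1)$ Gaussian matrix, and put $a^*=(r,0,\dots,0)$. With probability at least $1-e^{-cp}$, the following statements hold.*

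(i) *$\|L\Gamma\|\le3$, and $H(\Gamma a)\le\tau\|a\|$ for all $a$.*

(ii) *For infinitely many integers $k\ge0$, including $0,\dots,\lceil p\rceil$, every $a$ with $\|a\|=r$ and $2^{-k}r\le\|a-a^*\|\le2^{1-k}r$ satisfies*

$$\|\Phi(\Gamma a)-\Phi(\Gamma a^*)\|\le\tau\|a-a^*\|,\qquad\big|\|\Phi(\Gamma a)\|-\|\Phi(\Gamma a^*)\|\big|\le\varepsilon\|a-a^*\|.\tag{5.1}$$

*Proof.* Statement (i) follows from Lemma 2.2(i)–(ii), since $\|L\|_F\le2$ and $\mathbb EH(g)\le\rho<\tau$.

The $k$th shell in (ii) has a net of mesh $\varepsilon2^{-k}r/8$ with at most $(1+32/\varepsilon)^{J+1}$ points. Apply Lemma 3.3 to each net point and $a^*$. For small $c_1$, the total failure probability is at most $e^{-cp}$, uniformly in $k$. Under (i), the mapping $a\mapsto\Phi(\Gamma a)$ is $3$-Lipschitz, so the bounds on the net imply (5.1) on the shell.

A union bound handles $k\le\lceil p\rceil$. By Fatou's lemma, the probability that (i) holds and all but finitely many shells fail is also at most $e^{-cp}$. $\square$

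**Theorem 5.2.** *Suppose that the standing assumptions hold and that*

$$\sigma(w+\|I-N\|_F)\le\rho\beta,\qquad\rho<1.$$

*Fix $x^0\in X$ independently of $W$, and let $x^{j+1}=\Phi(Wx^j)$. With probability at least $1-e^{-cp}$, the following statements hold.*

(i) *Problem (1.1) has exactly one solution $x^*$ with $\|x^*\|\le\exp(e^{cp})\|\bar x\|$. It satisfies $\|x^*\|\le C_0\|\bar x\|$.*

(ii) *For $0\le j\le cp$,*

$$\|x^j-x^*\|\le C\theta^j\|x^0-x^*\|+C2^{-p}\|\bar x\|.$$

(iii) *If $\alpha\mu_{\max}\le\beta/2$, then*

$$\|x^0-x^*\|\le C\sqrt{f_\alpha(x^0,\omega)/\beta}+C2^{-p}\|\bar x\|.$$

*Proof.* We first work in the planted model (3.4) at a radius $r\le2C_0$. Put $\kappa=\varepsilon^{-1/2}$ and

$$V(y)=\|y-x\|+\kappa\big|\|y\|-\|x\|\big|.$$

Let $x^j$ denote the iterates formed with $W_r$, and let $J$ be as in Lemma 5.1. We claim that, outside an event of probability $e^{-cp}$, the event $U_r$ implies

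$$V(x^{j+1})\le\theta V(x^j)+C2^{-p}\quad(0\le j<J),\tag{5.2}$$

$$\det(I-W_rD(rg))>0.\tag{5.3}$$

If $\psi(r)>(1+\varepsilon)r$, then $P(U_r)\le e^{-cp}$ by (3.6). So assume $\psi(r)\le(1+\varepsilon)r$.

Given $g$, apply Lemma 2.3 to the restriction of $W'$ to $\nu^\perp$. Any $J$ successive queries then lie in the span of orthonormal vectors $\nu,\nu_1,\dots,\nu_J$. If $y$ has coordinates $(y_0,y')$ in this basis, then

$$W_ry=\Gamma a,\qquad a=(\lambda y_0,y'),\qquad\Gamma=(g,W'\nu_1,\dots,W'\nu_J).\tag{5.4}$$

Off $U_r$, take independent Gaussian vectors as the last $J$ columns. Then $\Gamma$ is a Gaussian matrix, and Lemma 5.1 applies to it. The point $y=x$ corresponds to $a=a^*$.

*Step 1: proof of (5.2).* Use the queries $x^0,\dots,x^{J-1}$. For $y$ and $a$ as in (5.4), let $\hat a$ be a nearest point to $a$ on the sphere of radius $r$. Put $d=\|a-\hat a\|=\big|\|a\|-r\big|$.

Compare $a$ with $\hat a$ by Lemma 5.1(i) and (2.4). Compare $\hat a$ with $a^*$ by (5.1), or by the Lipschitz bound if $\|\hat a-a^*\|\le2^{-p}r$. This gives

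$$\|\Phi(\Gamma a)-x\|\le3d+\tau(\|a-a^*\|+d)+3\cdot2^{-p}r,$$

$$\big|\|\Phi(\Gamma a)\|-\|x\|\big|\le\tau d+\varepsilon(\|a-a^*\|+d)+3\cdot2^{-p}r.$$

Therefore

$$V(\Phi(W_ry))\le(\tau+5\sqrt\varepsilon)(\|a-a^*\|+\kappa d)+C2^{-p}.$$

Since $r=\lambda\|x\|$ and $\|y'\|\le\|y-x\|$, we also have

$$\|a-a^*\|\le\lambda\|y-x\|,\qquad d\le\lambda\big|\|y\|-\|x\|\big|+(\lambda-1)\|y-x\|.$$

Thus $\|a-a^*\|+\kappa d\le(\lambda+\kappa(\lambda-1))V(y)$. Since $\lambda\le e^{1/n}$ and $n$ is large, (5.2) follows from (2.1).

*Step 2: proof of (5.3).* Let $D=D(rg)$. Use the queries $(DW_r)^jy^0$, $0\le j<J$, where $y^0$ is a coordinate vector. Divide (5.1) by $\|a-a^*\|$, and let $a\to a^*$ along a great circle through the good shells. We obtain

$$\|D\Gamma z\|\le\tau\|z\|,\qquad|\langle\nu,D\Gamma z\rangle|\le\varepsilon\|z\|,\qquad\forall z\perp a^*.$$

Lemma 5.1(i) and (2.4) give $\|Dg\|\le3$ and $|\langle\nu,Dg\rangle|\le\tau$. Define $\|y\|_*=\|y\|+\kappa|\langle\nu,y\rangle|$. By (5.4), every query $y$ satisfies

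$$\|DW_ry\|_*\le(\tau+\sqrt\varepsilon)\|y\|+\lambda(\tau+3\sqrt\varepsilon)\kappa|\langle\nu,y\rangle|\le\theta\|y\|_*.$$

A union bound over the $n$ coordinate vectors gives $\|(DW_r)^J\|\le\sqrt n(1+\kappa)\theta^J<1$. Hence the spectral radius of $DW_r$ is less than one, which proves (5.3).

*Step 3: transfer to the actual problem.* Work on the event of Theorem 4.1, with $\|W\|\le3\sqrt n$. Every solution satisfies

$$1=\|\Phi(0)\|\le\|x\|+\|LWx\|\le4\sqrt n\,\|x\|.$$

Cover $[1/(4\sqrt n),C_0]$ by $O(n\ln n)$ intervals $I_r$. Apply Lemma 3.2 to the set of pairs $(u,W)$ for which (5.2) or (5.3) fails, with $x=\Phi(u)$. With probability at least $1-e^{-cp}$, every solution of norm at most $\Lambda$ satisfies both properties, with $W$ in place of $W_r$.

Let $Y=X\cap\{\|x\|\le\Lambda\}$. The mapping $u\mapsto u-W\Phi_Y(u)$ is a bounded perturbation of the identity, so it has degree one on a large ball. Near each of its zeros, $\Phi_Y=\Phi$. Each zero is thus a point of differentiability with positive Jacobian determinant. It is therefore isolated and has index one. The zero set is compact, so additivity of the degree shows that there is exactly one zero. This proves (i).

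Iterating (5.2) and using $\|y-x^*\|\le V(y)\le(1+\kappa)\|y-x^*\|$ proves (ii).

*Step 4: the error bound.* In the definition of $f_\alpha(x^0,\omega)$, choose $y=x^0+B(x^1-x^0)\in S(x^0)$. By (2.2) and (1.3),

$$f_\alpha(x^0,\omega)\ge\frac{\beta-\alpha\mu_{\max}}2\|x^0-x^1\|^2\ge\frac\beta4\|x^0-x^1\|^2.$$

By (5.2),

$$(1-\theta)V(x^0)\le V(x^0)-V(x^1)+C2^{-p}\le(1+\kappa)\|x^0-x^1\|+C2^{-p}.$$

These two inequalities give (iii). $\square$

*Remark 5.3.* Let $N=0$, $\beta=2$ and $\sigma=s/\sqrt n$. Condition (1.6) becomes $s(1+w/\sqrt n)\le2\rho$, and then $p\ge n/4$. For large $n$, Theorem 5.2 covers:

- every closed convex $S$ when $s<1$;
- every closed convex $S\subseteq\mathbb R^n_+$ when $s<4-2\sqrt2$, since $w\le\sqrt{n/2}$;
- every $s<2$ when $w=o(\sqrt n)$.

By comparison, $I-\sigma W$ ceases to be positive definite at $s=1/\sqrt2$. For $s>1$, the circular law places a positive fraction of its eigenvalues in the left half-plane.

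*Remark 5.4.* Take $x^0$ to be a minimizer of $\Theta$ over $X$, and let $\mathcal E$ be the event in Theorem 5.2. For $\alpha\mu_{\max}\le\beta/2$,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|x^0-x^*(\omega)\|^2\big]\le C\,\Theta(x^0)/\beta+C4^{-p}\|\bar x\|^2.$$

Thus the ERM value controls the distance to the realized solutions, with a constant independent of the dimension, even when the realizations are nonmonotone.

*Remark 5.5.* An additive term $Q(\omega)$ independent of $W$ is covered by conditioning, provided that the solution for $\bar F+Q(\omega)$ is nonzero. If $X$ lies in the ball of Theorem 5.2(i), the uniqueness is global. We make no claim about solutions outside that ball.

## 6. Sharpness of the Uniqueness Condition

We now show that (1.6) cannot be relaxed, even for the affine problems of [1] with compact $S$. In this section, constants depend only on $\vartheta$ and $b$.

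**Theorem 6.1.** *Let $0<\vartheta<\pi/2$ and*

$$\frac2{1+\sin\vartheta}<b<\frac1{\sin\vartheta}.$$

*Let $B=I-N$ be invertible, and suppose that $2\sigma\|B\|_F/\beta=b$ and $p\ge C\ln n$. Then there are a compact convex set $S$ and an affine $\bar F$ satisfying (1.3), with $\bar x\ne0$ and*

$$\big|w-\|B\|_F\sin\vartheta\big|\le2\|B\|,\tag{6.1}$$

*such that (1.1) has at least two solutions of norm at most $C\|\bar x\|$ with probability at least $1-e^{-cp}$.*

*Proof.* Write $x=(x_1,x_\perp)$, and call $(x_1,\|x_\perp\|)$ the planar coordinates of $x$. Put

$$\phi=\frac\vartheta2+\frac\pi4,\qquad a_0=\cos\vartheta-\sin\vartheta\cot\phi>0.$$

Let $X$ be the convex hull of the point $(a_0,0)$ and the disc

$$Y_1=\{x:x_1=\cos\vartheta,\ \|x_\perp\|\le\sin\vartheta\}.$$

Every point of $X$ has norm in $[a_0,1]$. Set $S=BX$ and $\bar F(x)=\frac\beta2B^{-T}(x-(\gamma,0))$, where $\gamma$ is chosen below. Then (1.3) holds, and $\Phi_Y(u)$ is the Euclidean projection of $(\gamma,0)+Lu$ onto $Y$.

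Let $\xi=Lg$. We have $\mathbb E|\xi_1|\le\|L\|$ and, by Lemma 2.2(i), $b-\|L\|\le\mathbb E\|\xi\|\le b$. The cone $K$ is circular with half-angle $\vartheta$, so

$$\xi_1\cos\vartheta+(\|\xi\|-|\xi_1|)\sin\vartheta\le h(g)\le|\xi_1|+\|\xi\|\sin\vartheta.$$

Taking expectations proves (6.1). It also shows that (1.5) holds with $\rho=(1+b\sin\vartheta)/2$, so Lemma 3.2 is available. By concentration, the planar coordinates of $\xi$ lie in any fixed neighborhood of $(0,b)$ with probability at least $1-e^{-cp}$.

*Step 1: the planar problem.* In planar coordinates, projection onto $X$ is projection onto the triangle with vertices $(a_0,0)$ and $(\cos\vartheta,\pm\sin\vartheta)$. Let $z^*=(\cos\vartheta,\sin\vartheta)$. The slanted side ending at $z^*$ has direction $d=(\cos\phi,\sin\phi)$ and outer normal $d'=(-\sin\phi,\cos\phi)$. The normal cone at $z^*$ is generated by $d'$ and $(1,0)$.

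We have

$$b\sin\phi\,\langle z^*,d\rangle=b\sin\phi\cos(\phi-\vartheta)=\frac{b(1+\sin\vartheta)}2=:1+3\chi,\qquad\chi>0.$$

Fix a small $t>0$, and put $r_0=1-\chi t$ and $r_1=r_0-t$. Let $z(r)=(\gamma,br)$, and choose $\gamma$ so that $z(r_0)-z^*\perp d$. Since $b>1$, this vector is a positive multiple of $d'$, with length bounded away from zero as $t\to0$. Two facts follow.

(a) The vector $z(1)-z^*$ lies in the interior of the normal cone at $z^*$. Thus a neighborhood of $z(1)$ projects onto $z^*$.

(b) The point $z(r_1)$ projects onto $z^*-bt\sin\phi\,d$. The norm of this projection is $1-(1+3\chi)t+O(t^2)$, which is at most $r_1-\chi t$ for small $t$.

*Step 2: a solution of norm one.* By Brouwer's theorem, there is $x=\Phi_{Y_1}(Wx)$, and $\|x\|\in[\cos\vartheta,1]$. In the planted model, $LW_rx/\|x\|=\lambda\xi$. Apply Lemma 3.2 to $\Phi_{Y_1}$ on $O(n)$ intervals. With probability at least $1-e^{-cp}$, the planar coordinates of $LWx/\|x\|$ lie in a prescribed small neighborhood of $(0,b)$.

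In particular, $\|(LWx)_\perp\|>\|x\|\ge\|x_\perp\|$. Since $\|x_\perp\|=\min\{\|(LWx)_\perp\|,\sin\vartheta\}$, we get $\|x_\perp\|=\sin\vartheta$ and $\|x\|=1$. The planar coordinates of $(\gamma,0)+LWx$ are therefore close to $z(1)$. By (a), its projection onto $X$ is the same point $x$. Thus $x$ solves (1.1).

*Step 3: a solution of smaller norm.* Let $Y_2=X\cap\{\|x\|\le r_1\}$, which is nonempty for small $t$. By (b) and concentration,

$$\|\Phi(r_1g)\|\le r_1-\chi t/2<e^{-1/n}r_1$$

with probability at least $1-e^{-cp}$. On this event, $\Phi_{Y_2}(r_1g)=\Phi(r_1g)$. Lemma 3.2 now shows that, with probability at least $1-e^{-cp}$, no fixed point of $x\mapsto\Phi_{Y_2}(Wx)$ has norm $r_1$. The fixed point given by Brouwer's theorem then has norm less than $r_1<1$, and it solves (1.1). $\square$

*Remark 6.2.* In Theorem 6.1, the ratio $\sigma(w+\|B\|_F)/\beta$ is within $p^{-1/2}$ of $b(1+\sin\vartheta)/2$, which can be taken arbitrarily close to one. Hence Theorem 5.2(i) fails for every $\rho>1$. Since $\sin\vartheta$ is arbitrary in $(0,1)$, the dependence of (1.6) on $w$ and $\|I-N\|_F$ is asymptotically exact. This is sharpness over the whole class; a particular set and mean may tolerate more noise. The examples also satisfy (1.5), so the guarantees of Section 4 extend to problems with several solutions.
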